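# Dimension-free adaptive estimation of a drifting mean and covariance matrix, and the price of an unknown moment bound. Application in stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Summary:** We estimate the next mean and covariance matrix of a sequence of independent heavy-tailed vectors whose moments drift in an unknown way. Given only a bound on the fourth moments of one-dimensional projections, we prove an oracle inequality in which the dimension does not appear. It covers the maximum norm and the operator norm, and it improves the main theorem of Guigues (2008). We then determine when the moment bound can be dispensed with. A data-driven substitute gives the same accuracy, up to a constant, when the recent observations have tails no heavier than the earlier ones. Without such a condition, an unknown bound on the moments of order $p\ge4$ costs a factor of exact order $N^{p/(6p-8)}$, where $N$ is the number of observations. Our procedure attains this factor.

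*AMS subject classification:* Primary: 62G05, 62H12; Secondary: 90C15

*Key words and phrases:* Adaptive estimation, distribution drift, heavy tails, oracle inequality, stochastic optimization

## 1 Introduction

Let $r_1,\dots,r_N$ be independent random vectors of $\mathbb R^n$, $n\ge2$, with

$$r_t=\rho_t+\zeta_t,\qquad \mathbb E\zeta_t=0,\qquad \mathbb E\zeta_t\zeta_t^\top=Q_t. \tag{1.1}$$

A decision is to be chosen in a compact set $X\subset\mathbb R^n$ by solving

$$\mathcal P(\theta):\qquad \min\{f_0(x,\theta): x\in X\}, \tag{1.2}$$

where $\theta$ lists the entries of $\rho_{N+1}$ and $Q_{N+1}$. Since the moments drift, only an unknown number of recent observations are informative about $\theta$.

Guigues [Gui08], extending [MS04], studied this problem when $\mathbb E\|r_t\|_\infty^4\le\sigma^4$ for a known $\sigma$. His main result [Gui08, Theorem 3.5] gives an estimator with

$$\|\hat\theta-\theta\|_\infty\le k(D)\max(\sigma,\sigma^2)\sqrt{\frac{\ln n(n+1)+\lambda\ln|\mathbb I|}{|\mathbb I|}}. \tag{1.3}$$

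Here $\mathbb I$ is the longest recent interval on which the drift is at most $D$ times the stochastic error, $k(D)$ is affine in $D$, and $\lambda$ is a tuning parameter. The bound on the failure probability is at least $3m_*^{-\lambda}$, where $m_*$ is the length of the shortest candidate interval.

The closest later result is that of Mazzetto and Upfal [MU23]. They assume that empirical means of $m$ observations deviate by at most $C_1/\sqrt m+C_2\sqrt{\ln(1/\delta)/m}$, with $C_1$ and $C_2$ known, and they adapt to the drift at the cost of an iterated logarithm. Data-dependent stochastic terms were obtained for discrete distributions in [Maz24] and for bounded scalar observations in [HHW24]. Wavelet methods for sub-Gaussian noise are studied in [BTN+25]. The hypotheses of these papers fail under fourth moments alone. Heavy tails and drift are treated together in [SN23, Agg26], but for cumulative losses. For identically distributed heavy-tailed data, dimension-free bounds are known for general norms [LM19, OR23] and for covariance matrices in operator norm [AZ22, OR24, ORT26].

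We prove three results.

1. **A dimension-free oracle inequality** (Theorem 3.3 and Proposition 3.4). With probability at least $1-\delta$,
$$\|\hat Q-Q_{N+1}\|\le C\min_{m}\Big\{\text{drift}(m)+V(m)+\sigma^2\sqrt{\frac{\ln(\log_2(4m)/\delta)}{m}}\Big\},$$
and similarly for the mean. The minimum is over dyadic windows, and $V(m)$ is the unknown expected stochastic error of an empirical mean on the window. The number $\sigma$ only has to bound one-dimensional projections. In operator norm we also get the effective-rank rate.

2. **The same inequality without knowledge of $\sigma$** (Theorem 3.7), under the moment assumption of [Gui08]. There is one additional term, which vanishes if the observations in the window have the same law. For covariance matrices of elliptical models, it is bounded by the drift of the moments.

3. **The exact price of an unknown $\sigma$ in the full model** (Theorem 3.9). It is $N^{1/4}$ under fourth moments and $N^{1/6}$ for bounded observations. In particular, no estimate of $\sigma$ can replace $\sigma$ in general.

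To our knowledge these results are new. They use several existing ideas. The selection rule is a variant of those of [Lep90, GL08], with the Rademacher penalties of [Kol01]. Differencing removes the mean as in [Ric84]. Our scale estimate solves a uniform version of the tuning equation of [KMR+19], and its analysis uses a counting argument as in [OR23]. The operator-norm calculation uses Gaussian smoothing as in [CG17, OR24, ORT26]. The lower bound hides mass in rare events as in [BS56]. A different trade-off caused by an unknown moment bound appears for bandits in [GM26].

Section 2 relates the accuracy of a decision to the estimation error. Section 3 presents the estimator and the main results, and Section 4 applies them to (1.2). The proofs are collected in the appendix. Throughout, $C$ denotes an absolute constant.

## 2 Norms that control the accuracy of the approximate problem

For a compact set $U\subset\mathbb R^n$, a vector $y$ and a symmetric matrix $A$, put

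$$\|y\|_U=\max_{u\in U}|u^\top y|,\qquad \|A\|_U=\max_{u\in U}|u^\top Au|.$$

We only consider sets $U$ for which both are norms. The Euclidean unit ball $U_2$ gives the Euclidean and operator norms. The set $U_\infty=\{(e_i\pm e_j)/2: i\le j\}$, built from the canonical basis, gives

$$\|y\|_{U_\infty}=\|y\|_\infty,\qquad \|A\|_{U_\infty}\le\|A\|_\infty\le2\|A\|_{U_\infty}, \tag{2.1}$$

where $\|A\|_\infty=\max_{i,j}|A_{ij}|$.

If $\hat x$ solves $\mathcal P(\hat\theta)$, its accuracy is $\epsilon(\mathcal P(\hat\theta))=f_0(\hat x,\theta)-\min_Xf_0(\cdot,\theta)$. The portfolio model of [Gui08] has the objective

$$f_0(x,\theta)=\kappa\sqrt{x^\top Q_{N+1}x}-\rho_{N+1}^\top x,\qquad\kappa>0. \tag{2.2}$$

The argument used there gives the following bound in our norms.

**Proposition 2.1** *Let $f_0$ be given by (2.2), let $X\subset U$, and let $\beta=\min_{x\in X}x^\top Q_{N+1}x$. If $\hat Q$ is positive semidefinite, then*

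$$\epsilon(\mathcal P(\hat\theta))\le2\|\hat\rho-\rho_{N+1}\|_U+2\kappa\|\hat Q-Q_{N+1}\|_U^{1/2}.$$

*If $\beta>0$, the last term can be replaced by $2\kappa\|\hat Q-Q_{N+1}\|_U/\sqrt\beta$.*

## 3 Adaptive estimation of the mean and covariance matrix

### 3.1 Reduction to a single estimation problem

We use one of the following two assumptions, where $\sigma>0$.

**Assumption 3.1** *$\mathbb E(u^\top r_t)^4\le\sigma^4$ for all $u\in U$ and $t\le N$.*

**Assumption 3.2** *$\mathbb E\|r_t\|_U^4\le\sigma^4$ for all $t\le N$.*

The second implies the first. For $U=U_\infty$ it is the assumption of [Gui08].

We group the observations in pairs, starting from the most recent. For $t\le T=\lfloor N/2\rfloor$, put

$$Y_t^\rho=\frac{r_{N+2-2t}+r_{N+1-2t}}2,\qquad \eta_t=\frac{r_{N+2-2t}-r_{N+1-2t}}{\sqrt2},\qquad Y_t^Q=\eta_t\eta_t^\top.$$

Both sequences fit the following setting. The vectors $Y_1,\dots,Y_T$ are independent, with means $\mu_t$, in a finite-dimensional space. The norm of this space is $\|y\|=\max_{f\in F}f(y)$, where $F=-F$ is a compact set of linear forms. The target $\mu$ lies in a known closed set $\Theta$.

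| Sequence | $F$ | $\mu$ | $\Theta$ | $\bar s$ |
|---|---|---|---|---|
| $Y^\rho$ | $y\mapsto\pm u^\top y$, $u\in U$ | $\rho_{N+1}$ | $\mathbb R^n$ | $\sigma$ |
| $Y^Q$ | $A\mapsto\pm u^\top Au$, $u\in U$ | $Q_{N+1}$ | positive semidefinite matrices | $2\sigma^2$ |

By Minkowski's inequality, Assumptions 3.1 and 3.2 imply, respectively,

$$\mathbb Ef(Y_t)^2\le\bar s^2\quad\text{for all } f\in F,\ t\le T, \tag{3.1}$$

$$\mathbb E\|Y_t\|^2\le\bar s^2\quad\text{for all } t\le T. \tag{3.2}$$

We work in this general setting and add a superscript $\rho$ or $Q$ when a particular sequence is meant.

### 3.2 Measures of drift and of stochastic error

Fix an integer $1\le m_0\le T$. The windows have lengths $m_j=2^jm_0\le T$, $j\ge0$. Window $j$ uses the observations $r_t$ with $t\in I_j=\{N+1-2m_j,\dots,N\}$. Define

$$b_j=\frac1{m_j}\sum_{t\le m_j}\|\mu_t-\mu\|,\qquad V_j=\mathbb E\Big\|\frac1{m_j}\sum_{t\le m_j}(Y_t-\mu_t)\Big\|.$$

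For a tolerance $a\ge0$, the drift term is

$$B_j=\frac a{\sqrt{m_j}}+\max_{i\le j}\Big(b_i-\frac a{\sqrt{m_i}}\Big)_+\ \ge b_j.$$

The default choices are $m_0=1$ and $a=0$, and then $B_j=\max_{i\le j}b_i$. A positive $a$ plays the role of the constant $D$ in (1.3).

Computing the means of the two sequences gives

$$b_j^\rho\le\frac1{|I_j|}\sum_{t\in I_j}\|\rho_t-\rho_{N+1}\|_U, \tag{3.3}$$

$$b_j^Q\le d_j:=\frac1{|I_j|}\Big(\sum_{t\in I_j}\|Q_t-Q_{N+1}\|_U+\sum_{t-1,\,t\in I_j}\|\rho_t-\rho_{t-1}\|_U^2\Big). \tag{3.4}$$

The mean enters (3.4) only through its squared increments. The window for the covariance matrix can therefore extend past a jump of the mean, a case that [Gui08, Section 3.3] set aside.

### 3.3 Adaptive method

#### 3.3.1 Description of the estimator

The inputs are $m_0$, $a$, a level $\delta\in(0,1)$ and a scale $s\ge0$. Put

$$L_j=\ln\frac{20(j+1)^2}{\delta},\qquad \ell_j=\frac{L_j}{m_j},\qquad \mathcal K_j=\{2^lL_j:\ l=0,1,\dots,\lfloor\log_2m_j\rfloor\}.$$

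Let $[x]_\tau$ be the projection of $x$ onto $[-\tau,\tau]$. With independent uniform signs $\varepsilon_t$, define

$$\hat R_j(\tau)=\mathbb E_\varepsilon\max_{f\in F}\frac1{m_j}\sum_{t\le m_j}\varepsilon_t[f(Y_t)]_\tau,\qquad R_j(\tau)=\mathbb E\hat R_j(\tau).$$

For $k\in\mathcal K_j$ and $\tau=s\sqrt{m_j/k}$, define a discrepancy and a width:

$$\Phi_{j,k}(z)=\max_{f\in F}\Big|\frac1{m_j}\sum_{t\le m_j}[f(Y_t)]_\tau-f(z)\Big|,\qquad w_{j,k}=8\hat R_j(\tau)+\frac{44\,k\tau}{m_j}+\frac a{\sqrt{m_j}}.$$

The estimator $\hat\mu$ is a minimizer over $\Theta$ of

$$\Gamma(z)=\min_{j,\ k\in\mathcal K_j}\Big\{w_{j,k}+\max_{i\le j,\ k'\in\mathcal K_i}\big(\Phi_{i,k'}(z)-w_{i,k'}\big)_+\Big\}. \tag{3.5}$$

This rule selects the window and the truncation level together. Applied to $Y^\rho$ and $Y^Q$, it gives $\hat\rho$ and a positive semidefinite $\hat Q$, which form $\hat\theta$.

#### 3.3.2 Quality of the estimation when a moment bound is known

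Define

$$\Psi_j=\min_{k\in\mathcal K_j}\Big\{R_j\big(\bar s\sqrt{m_j/k}\big)+\bar s\sqrt{k/m_j}\Big\}.$$

**Theorem 3.3** *Assume (3.1) and take $s=\bar s$. With probability at least $1-\delta$,*

$$\|\hat\mu-\mu\|\le3\min_j\{B_j+60\Psi_j\}. \tag{3.6}$$

**Proposition 3.4** *Assume (3.1).*

*(i) In every norm, $\Psi_j\le2V_j+2b_j+2\bar s\sqrt{L_j/m_j}$.*

*(ii) If $F$ is finite, $\Psi_j\le5\bar s\sqrt{\max(\ln|F|,L_j)/m_j}$.*

*(iii) If $U=U_2$ and Assumption 3.1 holds, then*

$$\Psi_j^Q\le50\sigma^2\sqrt{\frac{\max(\nu_j,L_j)}{m_j}},\qquad\text{where}\quad \nu_j=\frac1{\sigma^2}\Big(\frac1{|I_j|}\sum_{t\in I_j}\mathbb E\|r_t\|_2^4\Big)^{1/2}.$$

Under Assumption 3.1, part (i) shows that with probability at least $1-2\delta$,

$$\begin{aligned}\|\hat\rho-\rho_{N+1}\|_U&\le C\min_j\Big\{B_j^\rho+V_j^\rho+\sigma\sqrt{L_j/m_j}\Big\},\\ \|\hat Q-Q_{N+1}\|_U&\le C\min_j\Big\{B_j^Q+V_j^Q+\sigma^2\sqrt{L_j/m_j}\Big\}.\end{aligned} \tag{3.7}$$

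For example, take $U=U_\infty$ and suppose that $r_t=Mg_t$ on $I_j$. Here $\mathbb E\|g_t\|_2^4\le\sigma^4$, and the unknown matrix $M$ has rows of Euclidean norm at most one. Comparison with the Euclidean and Frobenius norms in the factor space gives $V_j^\rho\le\sigma/\sqrt{m_j}$ and $V_j^Q\le2\sigma^2/\sqrt{m_j}$. The factor $\sqrt{\ln n}$ of (1.3) then disappears.

For part (iii), suppose that the observations are centered and identically distributed, with $\mathbb E(u^\top r_t)^4\le K^2(u^\top Qu)^2$. With $\sigma^2=K\|Q\|_{\rm op}$ we get $\nu_j\le\operatorname{tr}Q/\|Q\|_{\rm op}$. Thus, when $\sigma$ is supplied, (3.6) extends the effective-rank rate of [AZ22, OR24] to unknown drift, at the cost of an iterated logarithm. The estimator does not use $\nu_j$.

We now return to the exact setting of (1.3). For an interval $I$, let $\Delta_I^\rho$ and $\Delta_I^Q$ be the root mean squares over $t\in I$ of $\|\rho_t-\rho_{N+1}\|_\infty$ and $\|Q_t-Q_{N+1}\|_\infty$. Let $\tilde\rho_I$ and $\tilde Q_I$ be the empirical mean and covariance matrix on $I$, after componentwise truncation at a deterministic level. The ideal interval of [Gui08] satisfies, among other conditions,

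$$\Delta_{\mathbb I}^\rho\le D\,\mathbb E\|\tilde\rho_{\mathbb I}-\mathbb E\tilde\rho_{\mathbb I}\|_\infty,\qquad \Delta_{\mathbb I}^Q\le D\,\mathbb E\|\tilde Q_{\mathbb I}-\mathbb E\tilde Q_{\mathbb I}\|_\infty. \tag{3.8}$$

**Corollary 3.5** *Let Assumption 3.2 hold with $U=U_\infty$. Use the estimators of Theorem 3.3 with $a^\rho=5D\sigma\sqrt{\ln n}$ and $a^Q=47D\sigma^2\sqrt{\ln n}$. If an interval $\mathbb I$ ending at $N$ satisfies (3.8) and $|\mathbb I|\ge2m_0$, then with probability at least $1-2\delta$,*

$$\|\hat\theta-\theta\|_\infty\le C\max(\sigma,\sigma^2)\sqrt{\frac{(1+D)^2\ln n+\ln(1/\delta)+\ln\log_2(|\mathbb I|/m_0)}{|\mathbb I|}}.$$

Take $m_0=\lfloor m_*/2\rfloor$ and $\delta=m_*^{-\lambda}$. The failure probability is then below the bound of [Gui08], and $\lambda\ln|\mathbb I|$ in (1.3) becomes $\lambda\ln m_*+\ln\log_2(|\mathbb I|/m_0)$. This worst-case consequence is what [MU23] would lead one to expect. The further gain in (3.7) is the local term $V_j$, obtained under the weaker Assumption 3.1.

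**Remark 3.6** Fewer than four moments can be handled. Suppose that $\mathbb E|f(Y_t)|^q\le\bar s^q$ for some $q\in(1,2)$. Use the levels $\tau=\bar s(m_j/k)^{1/q}$ and put $\Psi_j=\min_k\{R_j(\tau)+k\tau/m_j\}$. Then (3.6) still holds, because its proof uses the moments only through (A.4).

#### 3.3.3 Quality of the estimation when no moment bound is known

In the simulations of [Gui08], $\sigma$ is estimated from the data. An observable upper bound on $\sigma$ does not exist, since $\sigma$ may be determined by events that have not occurred. We use instead a statistic that lies below $\bar s$ with high probability. Put

$$Z_j(v)=\max_{f\in F}\sum_{t\le m_j}\min\Big\{\frac{f(Y_t)^2}{v^2},1\Big\}\quad(v>0),\qquad Z_j(0)=\lim_{v\downarrow0}Z_j(v),$$

$$\hat v_j=\min\{v\ge0: Z_j(v)\le4L_j\},\qquad \hat s=\max_j\hat v_j\sqrt{\ell_j}. \tag{3.9}$$

The maximum over $j$ lets short windows use the large values observed in long ones. To compare the tails of different windows, define

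$$G_j(v)=\max_{f\in F}\frac1{m_j}\sum_{t\le m_j}\mathbb E(|f(Y_t)|-v)_+,\qquad H_j=\max_{i\le j}\ \sup_{v\ge0}\big(G_i(2v)-2G_j(v)\big)_+.$$

Thus $H_j=0$ when the integrated tails on the shorter windows are dominated by those of the vectors $2Y_t$ on window $j$. For $q\in[2,\infty]$, let $s_q=\sup_{t,f}\|f(Y_t)\|_{L^q}$.

**Theorem 3.7** *Assume (3.2) and take $s=\hat s$. With probability at least $1-\delta$, for every $q\in[2,\infty]$,*

$$\|\hat\mu-\mu\|\le3\min_j\Big\{B_j+66\Psi_j+\min\big(H_j,\ 18s_q\ell_0^{1-1/q}\big)\Big\}. \tag{3.10}$$

*If $F$ is finite and only (3.1) holds, then (3.10) holds with probability at least $1-|F|\delta$.*

With the default $m_0$ and $a$, the only tuning parameter is $\delta$. The quantity $\Psi_j$ is the same as in Theorem 3.3, so Proposition 3.4 applies.

**Proposition 3.8** *(i) Let $Y$ be any integrable random vector. Let $W_t$ be the supremum over $f\in F$ of the 1-Wasserstein distance between the laws of $f(Y_t)$ and $f(Y)$. Then*

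$$H_j\le2\max_{i\le j}\frac1{m_i}\sum_{t\le m_i}W_t.$$

*In particular, $H_j=0$ if $Y_1,\dots,Y_{m_j}$ have the same law.*

*(ii) Suppose that, for some centered variable $\xi$ of variance one, $u^\top\zeta_t$ has the law of $(u^\top Q_tu)^{1/2}\xi$ for all $u\in U$ and $t\in I_j$. Then $H_j^Q\le12\max_{i\le j}d_i$.*

Part (ii) covers elliptical noise with a fixed unknown radial law.

#### 3.3.4 The price of an unknown moment bound

We now show that the last term of (3.10) cannot be removed. Fix $p\in[4,\infty]$ and $\delta\le1/4$, and put $\gamma=1-2/p$. Let $\mathcal C_p(m,\sigma)$ be the class of models (1.1) such that:

- $\|r_t\|_\infty$ has $L^p$ norm at most $\sigma$ for every $t\le N$;
- $(\rho_t,Q_t)=(\rho_{N+1},Q_{N+1})$ for the last $m$ observations.

For an estimator $\hat Q$ that is given neither $m$ nor $\sigma$, let $\phi(m)$ be the infimum of the numbers $c\ge0$ such that

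$$\mathbb P\big(\|\hat Q-Q_{N+1}\|_\infty>c\sigma^2\big)\le\delta\quad\text{for all }\sigma>0\text{ and all models in }\mathcal C_p(m,\sigma).$$

**Theorem 3.9** *(i) For every estimator and every $1\le m\le N$,*

$$\phi(m)<\frac12\quad\Longrightarrow\quad\phi(N)\ge\frac18\min\Big\{1,\frac{\ln(1/\delta)}m\Big\}^\gamma.$$

*(ii) Let $\ln(20/\delta)\le m_0\le N/2$. The estimator of Theorem 3.7, with $U=U_\infty$ and $a=0$, satisfies $\phi(m)\le C$ for all $m$. For $m\ge2m_0$ it satisfies*

$$\phi(m)\le C\sqrt{\frac{\ln\big(n\log_2(m/m_0)/\delta\big)}m}+C\Big(\frac{\ln(1/\delta)}{m_0}\Big)^\gamma.$$

*(iii) For fixed $n$, $p$ and $\delta$, as $N\to\infty$,*

$$\inf_{\hat Q}\ \max_{m\le N}\sqrt m\,\phi(m)\asymp N^{1/(6-8/p)}.$$

When $\sigma$ is known, Theorem 3.3 bounds the quantity in (iii) by $O(\sqrt{\ln\ln N})$. When it is unknown, (i) shows that modest accuracy on windows of length $m$ forces an error that does not decrease with $N$, even for weakly stationary processes. Part (ii) attains this floor up to a constant, in both $m$ and $\delta$.

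## 4 Accuracy of the resulting decision

The next statement follows from Proposition 2.1 and a union bound.

**Theorem 4.1** *Let $f_0$ be given by (2.2) and let $X\subset U$. Use either the estimators of Theorem 3.3 under Assumption 3.1, or those of Theorem 3.7 under Assumption 3.2. Let $\mathcal E^\rho$ and $\mathcal E^Q$ be the corresponding right-hand sides of (3.6) or (3.10). With probability at least $1-2\delta$,*

$$\epsilon(\mathcal P(\hat\theta))\le2\mathcal E^\rho+2\kappa\sqrt{\mathcal E^Q}.$$

*If $\beta>0$, the last term can be replaced by $2\kappa\mathcal E^Q/\sqrt\beta$.*

When $X$ itself defines norms, as the simplex of long-only portfolios does, one can take $U=X$. The moments, the drift and the stochastic error are then measured only along admissible portfolios. For the general objectives of [Gui08], which are Hölder continuous in $\theta$ for the maximum norm, one uses (3.7) or (3.10) with $U=U_\infty$ in the same way.

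## 5 Concluding remarks

A known bound on one-dimensional moments is enough to adapt to both the drift and the local complexity of a heavy-tailed process. The bound can be replaced by a statistic when the tails are homogeneous. When only the first two moments are homogeneous, not knowing it has the polynomial price of Theorem 3.9.

We have not optimized the constants or studied whether the iterated logarithm is needed, and we make no claim of computational efficiency. For infinite $U$, Theorem 3.7 requires Assumption 3.2. It therefore does not give the effective-rank rate in operator norm without knowledge of $\sigma$. This case, and that of dependent observations, are left for future work.

## A Appendix

All maxima over $F$ can be taken over a countable dense subset. Besides the symmetrization inequalities [BLM13, Lemma 11.4], we use three published tools.

**(T1) Contraction** [BLM13, Theorem 11.6]. If $S\subset\mathbb R^m$ is bounded and $\varphi_t$ is $c_t$-Lipschitz, then

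$$\mathbb E\sup_{y\in S}\sum_t\varepsilon_t\varphi_t(y_t)\le\mathbb E\sup_{y\in S}\sum_t\varepsilon_tc_ty_t.$$

Subtracting $\varphi_t(0)$ does not change the left side. In particular, $\hat R_j(\tau)$ is nondecreasing in $\tau$.

**(T2) The Klein–Rio inequality** [KR05, Theorem 1.1]. Let $S=\sup_g\sum_tg_t(Y_t)$, where the $Y_t$ are independent, $\mathbb Eg_t(Y_t)=0$, $|g_t|\le c$ and $\sum_t\mathbb Eg_t(Y_t)^2\le w$. Then

$$\mathbb P(S\ge\mathbb ES+x)\le\exp\Big(-\frac{x^2}{2w+4c\,\mathbb ES+3cx}\Big).$$

Hence $S\le2\mathbb ES+\sqrt{2kw}+4ck$ with probability at least $1-e^{-k}$.

**(T3) Self-bounding functions** [BLM13, Section 3.3 and Theorem 6.12]. Let $Z$ be either $\sup_g\sum_tg(Y_t)$ with $0\le g\le1$, or $\mathbb E_\varepsilon\sup_g\sum_t\varepsilon_tg(Y_t)$ with $|g|\le1$. Each of the inequalities

$$Z\le\mathbb EZ+\sqrt{2k\,\mathbb EZ}+\tfrac23k,\qquad Z\ge\mathbb EZ-\sqrt{2k\,\mathbb EZ}$$

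holds with probability at least $1-e^{-k}$.

Since $L_j>2$ and $L_{j+1}\le L_j+\ln4$, the sequence $\ell_j$ is nonincreasing. Moreover,

$$\sum_{k\in\mathcal K_j}e^{-k}\le2e^{-L_j},\qquad 10\sum_je^{-L_j}\le\delta. \tag{A.1}$$

**Proof of Proposition 2.1:** The optimality of $\hat x$ gives $\epsilon(\mathcal P(\hat\theta))\le2\max_X|f_0(\cdot,\hat\theta)-f_0(\cdot,\theta)|$. Now use $|\sqrt y-\sqrt{y'}|\le\sqrt{|y-y'|}$ or, if $y>0$, $|\sqrt y-\sqrt{y'}|\le|y-y'|/\sqrt y$. □

The two oracle inequalities rest on the following lemmas.

**Lemma A.1** *The function $\Gamma$ attains its minimum on $\Theta$, and $\|\hat\mu-\mu\|\le3\Gamma(\mu)$.*

**Proof:** Let $(j,k)$ and $(j',k')$ attain the minimum in (3.5) at $z$ and $z'$. By symmetry we may assume $j\le j'$. Then $(j,k)$ occurs in both inner maxima, so

$$\Phi_{j,k}(z)\le\Gamma(z),\qquad \Phi_{j,k}(z')\le w_{j,k}+\Gamma(z')\le\Gamma(z)+\Gamma(z').$$

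It follows that

$$\|z-z'\|\le\Phi_{j,k}(z)+\Phi_{j,k}(z')\le3\max\{\Gamma(z),\Gamma(z')\}.$$

The continuous function $\Gamma$ therefore has bounded level sets and attains its minimum. We conclude with $\Gamma(\hat\mu)\le\Gamma(\mu)$. □

**Lemma A.2** *Fix $j$, $k>0$ and a deterministic level $v\ge0$, and write $m=m_j$. With probability at least $1-e^{-k}$,*

$$\hat R_j(v)\le2R_j(v)+2kv/m. \tag{A.2}$$

*If $\sum_{t\le m}\mathbb E[f(Y_t)]_v^2\le9kv^2$ for all $f\in F$, then with probability at least $1-2e^{-k}$,*

$$\max_{f\in F}\Big|\frac1m\sum_{t\le m}\big([f(Y_t)]_v-\mathbb E[f(Y_t)]_v\big)\Big|\le8\hat R_j(v)+\frac{21kv}m. \tag{A.3}$$

**Proof:** We may assume $v>0$. Apply (T3) to $m\hat R_j(v)/v$ and use $\sqrt{2kx}\le x/2+k$. The upper tail gives (A.2). The lower tail gives $mR_j(v)\le2m\hat R_j(v)+2kv$.

Let $S$ be $m$ times the left side of (A.3). The absolute value can be dropped, because $F=-F$ and truncation is odd. Symmetrization gives $\mathbb ES\le2mR_j(v)$. By (T2) with $c=2v$,

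$$S\le4mR_j(v)+(\sqrt{18}+8)kv\le8m\hat R_j(v)+21kv.\qquad\square$$

**Proof of Theorem 3.3:** Fix $i$ and $k\in\mathcal K_i$, and let $\tau=\bar s\sqrt{m_i/k}$. By (3.1) and the inequality $(|x|-\tau)_+\le x^2/\tau$,

$$\max_{f\in F}\sum_{t\le m_i}\mathbb E[f(Y_t)]_\tau^2\le k\tau^2,\qquad G_i(\tau)\le k\tau/m_i. \tag{A.4}$$

By (A.1), with probability at least $1-\delta$, inequalities (A.2) and (A.3) hold with $v=\tau$ for all pairs $(i,k)$. On this event,

$$\Phi_{i,k}(\mu)\le8\hat R_i(\tau)+\frac{21k\tau}{m_i}+G_i(\tau)+b_i\le w_{i,k}+b_i-\frac a{\sqrt{m_i}}.$$

Furthermore, (A.2) gives, for every $j$,

$$\min_{k\in\mathcal K_j}w_{j,k}\le60\Psi_j+a/\sqrt{m_j}. \tag{A.5}$$

Hence $\Gamma(\mu)\le B_j+60\Psi_j$ for every $j$, and Lemma A.1 applies. □

**Proof of Proposition 3.4:** Write $m=m_j$ and $\tau=\bar s\sqrt{m/k}$, so that $k\tau=\bar s\sqrt{mk}$. All sums run over $t\le m$.

*(i)* By (T1), $mR_j(\tau)\le\mathbb E\|\sum\varepsilon_tY_t\|$. Let $\bar\mu=m^{-1}\sum\mu_t$, so that $\|\bar\mu\|\le\bar s$. Split $Y_t$ as $(Y_t-\mu_t)+(\mu_t-\bar\mu)+\bar\mu$. The three parts contribute at most $2mV_j$, $2mb_j$ and $\bar s\sqrt m$. Now take $k=L_j$.

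For (ii) and (iii), put $h=\ln|F|$ and $h=\nu_j$, respectively. Suppose first that every element of $\mathcal K_j$ is smaller than $h$. The largest one satisfies $k\ge mL_j/2\ge m$. Then $R_j(\tau)\le\tau\le\bar s\sqrt{k/m}$, so $\Psi_j\le2\bar s\sqrt{h/m}$, which suffices.

Otherwise, choose $k\in\mathcal K_j$ with $h\le k\le2\max(h,L_j)$. It is enough to prove $mR_j(\tau)\le2k\tau$ in case (ii) and $mR_j(\tau)\le16k\tau$ in case (iii).

*(ii)* Since $\cosh x\le1+x^2$ for $|x|\le1$, (A.4) gives $\mathbb E\exp(\tau^{-1}\sum\varepsilon_t[f(Y_t)]_\tau)\le e^k$. Summing over $f$ and using Jensen's inequality, we get $mR_j(\tau)\le\tau(\ln|F|+k)\le2k\tau$.

*(iii)* Here $\bar s=2\sigma^2$. The inequality $\|r-r'\|_2^4\le8(\|r\|_2^4+\|r'\|_2^4)$ gives

$$\sum\mathbb E\|\eta_t\|_2^4\le m\bar s^2\nu_j^2\le m\bar s^2k^2. \tag{A.6}$$

Let $g$ be the even function with $g(0)=0$ and $g'(x)=2\min\{x,(2\sqrt\tau-x)_+\}$ for $x\ge0$. Then $g'$ is 2-Lipschitz, $0\le g(x)\le\min(x^2,2\tau)$, and $\min(x^2,\tau)=\min(g(x),\tau)$. Since $0\in U_2$, each of the two signs in $F$ gives a nonnegative maximum. By (T1),

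$$mR_j(\tau)\le2\,\mathbb E\max_{u\in U_2}\sum\varepsilon_tg(u^\top\eta_t). \tag{A.7}$$

Let $\pi_u$ be the Gaussian law with mean $u$ and covariance matrix $k^{-1}\mathrm{Id}$. Put $\tilde g_t(x)=\int g(x+\vartheta^\top\eta_t)\,\pi_0(d\vartheta)$. The function $g-\tilde g_t$ is Lipschitz with constant $2\|\eta_t\|_2/\sqrt k$. Applying (T1) conditionally on the data, and then (A.6),

$$\mathbb E\max_u\sum\varepsilon_t(g-\tilde g_t)(u^\top\eta_t)\le\frac2{\sqrt k}\,\mathbb E\Big\|\sum\varepsilon_t\|\eta_t\|_2\,\eta_t\Big\|_2\le2k\tau. \tag{A.8}$$

To treat the smoothed part, let

$$A(\vartheta)=\sum\Big\{\frac{\varepsilon_tg(\vartheta^\top\eta_t)}{2\tau}-\frac{\mathbb Eg(\vartheta^\top\eta_t)^2}{4\tau^2}\Big\}.$$

As in (ii), $\mathbb Ee^{A(\vartheta)}\le1$. The Kullback–Leibler divergence of $\pi_u$ from $\pi_0$ is at most $k/2$. The variational formula for this divergence gives $\int A\,d\pi_u\le k/2+\ln\int e^Ad\pi_0$ for all $u\in U_2$. Hence $\mathbb E\max_u\int A\,d\pi_u\le k/2$.

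By (3.1), (A.6) and the Cauchy–Schwarz inequality,

$$\sum\int\mathbb Eg(\vartheta^\top\eta_t)^2\,\pi_u(d\vartheta)\le\sum\mathbb E\Big[(u^\top\eta_t)^4+\frac{6(u^\top\eta_t)^2\|\eta_t\|_2^2}k+\frac{3\|\eta_t\|_2^4}{k^2}\Big]\le10m\bar s^2=10k\tau^2.$$

Consequently,

$$\mathbb E\max_u\sum\varepsilon_t\tilde g_t(u^\top\eta_t)\le2\tau\Big(\frac k2+\frac{10k}4\Big)=6k\tau.$$

Together with (A.7) and (A.8), this gives $mR_j(\tau)\le16k\tau$. □

**Proof of Corollary 3.5:** We use [Gui08, inequality (A.6)]. For $m$ independent centered vectors $\xi_t\in\mathbb R^d$, $d\ge2$, with $\mathbb E\|\xi_t\|_\infty^2\le c^2$, it states that $\mathbb E\|\sum\xi_t\|_\infty^2\le(8/\ln2)c^2m\ln d$.

Let $\alpha_t$ be the truncated observations. Put $\omega=\sqrt{\ln n/|\mathbb I|}$ and $y=\mathbb E\tilde\rho_{\mathbb I}$. Taking $c=2\sigma$ gives $\mathbb E\|\tilde\rho_{\mathbb I}-y\|_\infty^2\le49\sigma^2\omega^2$.

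Next write $\tilde Q_{\mathbb I}=|\mathbb I|^{-1}\sum\alpha_t\alpha_t^\top-\tilde\rho_{\mathbb I}\tilde\rho_{\mathbb I}^\top$. With $c=2\sigma^2$ and $d=n^2$, the expected deviation of the first term from its mean is at most $10\sigma^2\omega$. That of the second term is at most

$$2\,\mathbb E\|\tilde\rho_{\mathbb I}\tilde\rho_{\mathbb I}^\top-yy^\top\|_\infty\le2\,\mathbb E\big[\|\tilde\rho_{\mathbb I}-y\|_\infty(\|\tilde\rho_{\mathbb I}\|_\infty+\|y\|_\infty)\big]\le28\sigma^2\omega.$$

Therefore (3.8) implies

$$\sum_{t\in\mathbb I}\|\rho_t-\rho_{N+1}\|_\infty^2\le(7D\sigma)^2\ln n,\qquad \sum_{t\in\mathbb I}\|Q_t-Q_{N+1}\|_\infty^2\le(38D\sigma^2)^2\ln n.$$

We also have

$$\|\rho_t-\rho_{t-1}\|_\infty^2\le2\sigma\big(\|\rho_t-\rho_{N+1}\|_\infty+\|\rho_{t-1}-\rho_{N+1}\|_\infty\big).$$

For $I_i\subset\mathbb I$, inequalities (3.3), (3.4) and Cauchy–Schwarz now give

$$b_i^\rho\le7D\sigma\sqrt{\frac{\ln n}{2m_i}}\le\frac{a^\rho}{\sqrt{m_i}},\qquad b_i^Q\le66D\sigma^2\sqrt{\frac{\ln n}{2m_i}}\le\frac{a^Q}{\sqrt{m_i}}.$$

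Let $j$ be the largest index with $I_j\subset\mathbb I$. Then $B_j=a/\sqrt{m_j}$ for both sequences, $m_j>|\mathbb I|/4$, and $j+1\le\log_2(|\mathbb I|/m_0)$. Apply Theorem 3.3, Proposition 3.4(ii) with $|F|\le2n(n+1)$, and (2.1). □

**Proof of Theorem 3.7:** The function $Z_j$ is nonincreasing and tends to zero at infinity. It satisfies

$$Z_j(v)\le(v'/v)^2Z_j(v')\qquad\text{for }0<v\le v'. \tag{A.9}$$

Thus $Z_j$ and $\mathbb EZ_j$ are continuous on $[0,\infty)$. Define the deterministic numbers

$$v_j=\min\{v\ge0:\mathbb EZ_j(v)\le9L_j\},\qquad s_*=\max_jv_j\sqrt{\ell_j}.$$

We will apply concentration inequalities only at levels determined by $s_*$, $\bar s$ and the $v_j$, and then pass to the random levels used by the estimator.

*Step 1: $s_*\le\hat s\le\bar s$.* By (3.2), $\mathbb EZ_j(\bar s/\sqrt{\ell_j})\le L_j$. By (T3), $Z_j(\bar s/\sqrt{\ell_j})\le4L_j$ with probability at least $1-e^{-L_j}$. In that case $\hat v_j\sqrt{\ell_j}\le\bar s$.

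If $v_j>0$, then $\mathbb EZ_j(v_j)=9L_j$. By (T3), $Z_j(v_j)\ge(9-\sqrt{18})L_j>4L_j$ with probability at least $1-e^{-L_j}$. In that case $\hat v_j\ge v_j$, an inequality that is trivial if $v_j=0$.

From now on we work on the intersection of these events over $j$.

*Step 2: deviations at the random levels.* Fix $i$ and $k\in\mathcal K_i$. Put

$$v=s_*\sqrt{m_i/k},\qquad \tau=\hat s\sqrt{m_i/k}\ \ge v.$$

We claim that $\mathbb EZ_i(v)\le9k$. If $v\ge v_i$, this follows from monotonicity and $k\ge L_i$. If $v<v_i$, then $v\ge v_i\sqrt{L_i/k}>0$, and the claim follows from (A.9).

The claim has two consequences. First, $\sum_{t\le m_i}\mathbb E[f(Y_t)]_v^2\le9kv^2$ for every $f$. So (A.3) holds at the level $v$ with probability at least $1-2e^{-k}$.

Second, (T3) gives $Z_i(v)\le14k$ with probability at least $1-e^{-k}$. Then, for every $f$, at most $14k$ indices $t\le m_i$ satisfy $|f(Y_t)|>v$. Hence

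$$\max_{f\in F}\sum_{t\le m_i}\big|[f(Y_t)]_\tau-[f(Y_t)]_v\big|\le14k\tau.$$

Since $\hat R_i(v)\le\hat R_i(\tau)$, these two events imply

$$\Phi_{i,k}(\mu)\le8\hat R_i(\tau)+\frac{35k\tau}{m_i}+G_i(v)+b_i. \tag{A.10}$$

*Step 3: the unobserved part of the tail.* Let $l$ be any window. For every $f$, the definition of $v_l$ gives

$$\frac1{m_l}\sum_{t\le m_l}\mathbb E[f(Y_t)]_{v_l}^2\le9\ell_lv_l^2\le9s_*^2,\qquad \frac1{m_l}\sum_{t\le m_l}\mathbb P(|f(Y_t)|>v_l)\le9\ell_l. \tag{A.11}$$

The second inequality and Hölder's inequality yield $G_l(v_l)\le s_q(9\ell_l)^{1-1/q}$. If $s_*>0$, then $v>0$, and for every real $x$,

$$(|x|-v/2)_+\le\frac{[x]_{v_l}^2}{2v}+(|x|-v_l)_+.$$

Combining this with the first inequality of (A.11) and $s_*^2/v=kv/m_i$, we obtain

$$2G_l(v/2)\le\frac{9k\tau}{m_i}+2s_q(9\ell_l)^{1-1/q}. \tag{A.12}$$

If $s_*=0$, then $v=v_l=0$ and (A.12) holds as well.

Now let $j\ge i$. We bound $G_i(v)$ in two ways.

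- By definition, $G_i(v)\le H_j+2G_j(v/2)$. Apply (A.12) with $l=j$ and exponent 2, and note that $s_2\sqrt{\ell_j}\le\bar s\sqrt{\ell_j}\le\Psi_j$.
- By monotonicity, $G_i(v)\le2G_i(v/2)$. Apply (A.12) with $l=i$, and note that $\ell_i\le\ell_0$.

Together these give

$$G_i(v)\le\frac{9k\tau}{m_i}+6\Psi_j+h_j,\qquad\text{where } h_j=\min\big(H_j,\ 18s_q\ell_0^{1-1/q}\big).$$

By (A.10), for all $i\le j$ and $k\in\mathcal K_i$,

$$\Phi_{i,k}(\mu)-w_{i,k}\le b_i-\frac a{\sqrt{m_i}}+6\Psi_j+h_j. \tag{A.13}$$

*Step 4: conclusion.* The widths are nondecreasing in $s$, and $\hat s\le\bar s$. So (A.5) holds as soon as (A.2) holds at all the levels $\bar s\sqrt{m_j/k}$. With (A.13), this gives $\Gamma(\mu)\le B_j+66\Psi_j+h_j$ for every $j$. Lemma A.1 yields (3.10).

None of the events used depends on $q$. By (A.1), their total failure probability is at most

$$\sum_j\Big(2e^{-L_j}+4\sum_{k\in\mathcal K_j}e^{-k}\Big)\le\delta.$$

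Condition (3.2), as opposed to (3.1), was needed only to prove $\hat s\le\bar s$. If $F$ is finite and (3.1) holds, apply (T3) there to each $f$ separately. This multiplies the failure probability by at most $|F|$. □

**Proof of Proposition 3.8:** *(i)* The function $x\mapsto(|x|-v)_+$ is 1-Lipschitz. Hence $G_i(v)$ differs from $\max_f\mathbb E(|f(Y)|-v)_+$ by at most $m_i^{-1}\sum_{t\le m_i}W_t$, and likewise for $j$. It remains to note that $G_i(2v)-2G_j(v)\le G_i(v)-G_j(v)$.

*(ii)* Let $t'$ and $t''$ be the original indices of pair $t$. Put

$$\beta_t=\|Q_{t'}-Q_{N+1}\|_U+\|Q_{t''}-Q_{N+1}\|_U,\qquad c_t=\|\rho_{t'}-\rho_{t''}\|_U.$$

The average of $\beta_t+c_t^2$ over $t\le m_i$ is at most $2d_i$.

Fix $u\in U$, and let $y,y',y''$ be the values of $u^\top Qu$ at $Q_{N+1},Q_{t'},Q_{t''}$. Let $\xi',\xi''$ be independent copies of $\xi$. For some $|c|\le c_t$, the variable $(u^\top\eta_t)^2$ has the law of

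$$A_t=\tfrac12\big(c+\sqrt{y'}\,\xi'-\sqrt{y''}\,\xi''\big)^2.$$

Let $A_t^0$ be the same expression with $c=0$, and let $A^*=y(\xi'-\xi'')^2/2$. Since $\sqrt{y'y''}$ lies between $y'$ and $y''$, expanding the squares gives $\mathbb E|A_t^0-A^*|\le\frac32\beta_t$. The inequality $(x+z)^2\le\sqrt2x^2+4z^2$ gives $A_t\le\sqrt2A_t^0+2c_t^2$ and $A_t^0\le\sqrt2A_t+2c_t^2$. Therefore

$$\mathbb E(A_t-2v)_+\le\mathbb E(\sqrt2A^*-2v)_++3(\beta_t+c_t^2),$$

$$\mathbb E(\sqrt2A^*-2v)_+\le2\,\mathbb E(A_t-v)_++3(\beta_t+c_t^2).$$

Average the first inequality over $t\le m_i$ and the second over $t\le m_j$, combine them, and maximize over $u$. This gives $G_i(2v)\le2G_j(v)+6d_i+6d_j$. □

**Proof of Theorem 3.9:** *(i)* Put $\pi=1-(2\delta)^{1/m}$. Since $\delta\le1/4$ and $1-e^{-x}\ge\frac12\min(1,x)$ for $x\ge0$,

$$\pi\ge\tfrac14\min\{1,\ln(1/\delta)/m\}.$$

Let $\varepsilon_t$ be uniform signs and $\chi_t$ Bernoulli variables of mean $\pi$, all independent. We define two models. In both, $r_t=\varepsilon_te_1$ for $t\le N-m$.

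- Under $\mathbb P_0$, $r_t=0$ for $t>N-m$. This model belongs to $\mathcal C_p(m,1)$, with $Q_{N+1}=0$.
- Under $\mathbb P_1$, $r_t=\pi^{-1/2}\chi_t\varepsilon_te_1$ for $t>N-m$. Every observation then has mean zero and covariance matrix $e_1e_1^\top$. This model belongs to $\mathcal C_p(N,\sigma)$ with $\sigma^2=\pi^{-\gamma}\ge1$.

Conditionally on the last $m$ variables $\chi_t$ being zero, the data have the same law under $\mathbb P_1$ as under $\mathbb P_0$. This condition has probability $(1-\pi)^m=2\delta$.

If $\phi(m)<1/2$, then $\mathbb P_0(|\hat Q_{11}|<1/2)\ge1-\delta$. Hence

$$\mathbb P_1\big(\|\hat Q-e_1e_1^\top\|_\infty>1/2\big)\ge2\delta(1-\delta)>\delta.$$

It follows that $\phi(N)\ge1/(2\sigma^2)=\pi^\gamma/2$, which proves (i).

*(ii)* Apply Theorem 3.7 to $Y^Q$ with $q=p/2$. Then $s_q\le2\sigma^2$, $1-1/q=\gamma$, and $\ell_0\le\min\{1,C\ln(1/\delta)/m_0\}$.

For the first bound take $j=0$. We have $B_0\le3\sigma^2$. Also $R_0(\tau)\le\max_t\mathbb E\|Y_t\|\le\bar s$, so $\Psi_0\le2\bar s$.

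For the second bound take the largest $j$ with $2m_j\le m$. Then $B_j=0$, $m_j>m/4$ and $j+1\le\log_2(m/m_0)$. Proposition 3.4(ii) and (2.1) complete the proof.

*(iii)* Note that $6-8/p=2+4\gamma$. For the upper bound, apply (ii) with $m_0=\lceil N^{1/(1+2\gamma)}\rceil$, which is admissible for large $N$. This gives

$$\max_m\sqrt m\,\phi(m)=O\big(\sqrt{m_0}+\sqrt{\ln\ln N}+\sqrt N\,m_0^{-\gamma}\big)=O\big(N^{1/(2+4\gamma)}\big).$$

For the lower bound, let $\Lambda=\max\{1,\max_m\sqrt m\,\phi(m)\}$, which we may assume finite. Put $m=\lfloor4\Lambda^2\rfloor+1\le5\Lambda^2$. If $m>N$, then $\Lambda\ge\sqrt{N/5}$. Otherwise $\phi(m)<1/2$, and (i) gives

$$\frac\Lambda{\sqrt N}\ge\phi(N)\ge\frac18(5\Lambda^2)^{-\gamma}.$$

In both cases $\Lambda^{1+2\gamma}\ge\sqrt N/40$. For large $N$ this forces $\Lambda>1$, so $\Lambda=\max_m\sqrt m\,\phi(m)$ and the lower bound follows. □
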